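# A Short Convergence Proof for a Family of Derivative-Free Conjugate Gradient Methods for Constrained Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper gives a short, self-contained proof of the global convergence theorem of Ibrahim, Kumam and Kumam [IEEE Access, vol. 8, 2020] for their derivative-free projection method DF-PRPMHS. The search directions are controlled through the length of the projection step rather than that of the line search step. This removes the preliminary bound on the trial points, the summability estimate for the trial steps and the Lipschitz lower bound on the step-size. The Polak-Ribière-Polyak and Hestenes-Stiefel parts of the direction are handled by one inequality. As in the original theorem, we assume that a solution exists, that the mixing parameters are bounded, and that $\varphi(w)^T(w-z)\ge 0$ for every point $w$ and every solution $z$. The mapping $\varphi$ need only be continuous, and the positive weights in the line search need not be bounded away from zero.

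**INDEX TERMS** Nonlinear equations, convex constraints, conjugate gradient method, projection method, global convergence.

## I. INTRODUCTION

Given a continuous mapping $\varphi:\mathbb R^n\to\mathbb R^n$ and a nonempty closed convex set $\Omega\subseteq\mathbb R^n$, we are concerned with the system

$$\varphi(v)=0,\qquad v\in\Omega. \tag{1}$$

Such systems arise in equilibrium models and in $\ell_1$-regularized image restoration; see [1] and its references.

Many large-scale methods for (1) follow Solodov and Svaiter [2]. A line search finds a hyperplane separating the current iterate from the solutions, and the iterate is then moved towards that hyperplane. For unconstrained minimization, Zhang, Zhou and Li introduced three-term versions of the Polak-Ribière-Polyak (PRP) direction [3] and the Hestenes-Stiefel (HS) direction [4]. Li and Li [5] used modified PRP directions in a projection method for monotone equations. Ibrahim, Kumam and Kumam [1] combined the two three-term directions with the adaptive line search of Ou and Li [6] to obtain the method DF-PRPMHS. Their main result [1, Theorem 3.5] states that the iterates converge to a solution if one exists, $\varphi$ is Lipschitz continuous, and condition A3 below holds. That condition is weaker than monotonicity.

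Unified analyses of projection methods were later developed in [7]–[9]. Short arguments that use continuity in place of a Lipschitz step-size bound are given by Jin, Wang and Deng [10, Theorem 4.1] and by Hamiss, Alshahrani and Syed [11, Theorem 1]. These two arguments concern monotone mappings and need bounded directions as an input. In [10] this comes from the requirement $\|d_t\|\le s\|\varphi(v_t)\|$ for a constant $s$. DF-PRPMHS has no safeguard enforcing such a bound, so its directions must be bounded within the proof. The argument in [1] is the only earlier proof of its convergence theorem that we know.

That argument first shows that the line search steps tend to zero, at a stage when nothing is known about the size of the directions. Our observation is that this stage can be omitted. The recursion for the directions only requires $\varphi(v_{t+1})-\varphi(v_t)\to0$, and this follows from the projection step and continuity. Once the directions are bounded, so is every point examined by the line search, and the proof ends in a few lines.

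The individual tools are known. The distance inequality, the vanishing of $v_{t+1}-v_t$ and the use of the last rejected step go back to [2]. The contraction argument for the directions comes from [3] and is also used in [1]. Our contribution is the shorter route through these tools, which proves the whole theorem under weaker hypotheses. No result of the papers cited above is used without proof.

Section II recalls the method and estimates its direction. Section III proves the theorem, and Section IV compares the proof with earlier ones.

## II. ALGORITHM

We keep the notation of [1]. The norm is Euclidean, $\varphi_t:=\varphi(v_t)$ and $y_{t-1}:=\varphi_t-\varphi_{t-1}$. The projection $P_\Omega$ onto $\Omega$ is nonexpansive and fixes the points of $\Omega$, so

$$\|P_\Omega[w]-z\|\le\|w-z\|,\qquad w\in\mathbb R^n,\ z\in\Omega. \tag{2}$$

Collecting the PRP and HS terms in the direction [1, Eq. (15)] gives $d_0=-\varphi_0$ and, for $t\ge1$,

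$$d_t=-\varphi_t+c_t\left[(\varphi_t^Ty_{t-1})\,d_{t-1}-(\varphi_t^Td_{t-1})\,y_{t-1}\right], \tag{3}$$

where

$$c_t:=\frac{1-\lambda_t}{\|\varphi_{t-1}\|^2}+\frac{\lambda_t}{d_{t-1}^Tu_{t-1}},\qquad
u_{t-1}:=y_{t-1}+\left(1+\max\left\{0,-\frac{d_{t-1}^Ty_{t-1}}{\|d_{t-1}\|^2}\right\}\right)d_{t-1}.$$

This way of writing a three-term direction is familiar from Narushima, Yabe and Ford [12].

**Algorithm 1 (DF-PRPMHS [1]):**

**Input.** A point $v_0\in\Omega$, constants $\zeta,\varsigma>0$, $\varrho\in(0,1)$, $\tau\in(0,2)$, a bounded real sequence $\{\lambda_t\}$ and weights $\mu_t\in(0,1]$. Start with $t=0$.

**Step 1.** Stop if $\varphi_t=0$.

**Step 2.** Form $d_t$ as above.

**Step 3.** Let $\alpha_t$ be the first $\alpha$ among $\zeta,\zeta\varrho,\zeta\varrho^2,\dots$ for which

$$-\varphi(v_t+\alpha d_t)^Td_t\ \ge\ \varsigma\,\alpha\,\xi_t(v_t+\alpha d_t)\,\|d_t\|^2, \tag{4}$$

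where $\xi_t(x):=\mu_t+(1-\mu_t)\|\varphi(x)\|$.

**Step 4.** Put $x_t:=v_t+\alpha_td_t$.

**Step 5.** Stop if $x_t$ solves (1). Otherwise put

$$v_{t+1}:=P_\Omega\left[v_t-\tau\,\frac{\varphi(x_t)^T(v_t-x_t)}{\|\varphi(x_t)\|^2}\,\varphi(x_t)\right]. \tag{5}$$

**Step 6.** Increase $t$ by one and go to Step 1.

Every $v_t$ belongs to $\Omega$. The number $\xi_t(x)$ is positive and lies between $1$ and $\|\varphi(x)\|$. The further restrictions $\zeta<1$ and $\inf_t\mu_t>0$ of [1] will not be needed.

**Lemma 2.1:** Let $\Lambda:=\sup_t(|1-\lambda_t|+|\lambda_t|)$. Whenever Step 2 is reached, $d_t$ is well defined and

$$\varphi_t^Td_t=-\|\varphi_t\|^2,\qquad \|d_t\|\ge\|\varphi_t\|>0. \tag{6}$$

Moreover, for $t\ge1$,

$$\|d_t\|\le\|\varphi_t\|+\frac{2\Lambda\|\varphi_t\|\,\|y_{t-1}\|}{\|\varphi_{t-1}\|^2}\,\|d_{t-1}\|. \tag{7}$$

*Proof:* Clearly (6) holds for $t=0$. If it holds for $t-1$, then

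$$d_{t-1}^Tu_{t-1}=\|d_{t-1}\|^2+\max\{0,d_{t-1}^Ty_{t-1}\}\ge\|\varphi_{t-1}\|^2>0.$$

Thus $c_t$ is defined and $|c_t|\le\Lambda/\|\varphi_{t-1}\|^2$. The bracket in (3) is orthogonal to $\varphi_t$, which gives the identity in (6). The Cauchy-Schwarz inequality gives the rest of (6), and also (7). ∎

## III. CONVERGENCE ANALYSIS

We work under the following hypotheses.

**Assumption 1:**

**A1.** Problem (1) has a solution.

**A2.** The mapping $\varphi$ is continuous on $\mathbb R^n$.

**A3.** $\varphi(w)^T(w-z)\ge0$ for every $w\in\mathbb R^n$ and every solution $z$ of (1).

These are the hypotheses of [1], with continuity in place of Lipschitz continuity. By A2, $\varphi$ is bounded and uniformly continuous on every bounded set.

**Lemma 3.1:** Under A2, the line search in Step 3 terminates, and $\varphi(x_t)^T(v_t-x_t)>0$. In particular, (5) is well defined.

*Proof:* As $\alpha\to0$, the left side of (4) tends to $\|\varphi_t\|^2>0$ by (6), while the right side tends to $0$. Hence some step is accepted. The right side is positive at that step, so $\varphi(x_t)^T(v_t-x_t)=-\alpha_t\varphi(x_t)^Td_t>0$. ∎

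The analysis is based on the distance from $v_t$ to the hyperplane through $x_t$ with normal $\varphi(x_t)$, namely

$$h_t:=e_t^T(v_t-x_t)>0,\qquad\text{where } e_t:=\frac{\varphi(x_t)}{\|\varphi(x_t)\|}.$$

**Lemma 3.2:** Let Assumption 1 hold, and suppose that Algorithm 1 does not stop. Then $\{\|v_t-z\|\}$ is nonincreasing for every solution $z$, the sequence $\{v_t\}$ is bounded, $h_t\to0$ and $y_t\to0$.

*Proof:* The update (5) reads $v_{t+1}=P_\Omega[v_t-\tau h_te_t]$. For a solution $z$, A3 gives $e_t^T(v_t-z)=h_t+e_t^T(x_t-z)\ge h_t$. Hence, by (2),

$$\|v_{t+1}-z\|^2\le\|v_t-z-\tau h_te_t\|^2\le\|v_t-z\|^2-\tau(2-\tau)h_t^2. \tag{8}$$

So the distances are nonincreasing. Since a solution exists, $\{v_t\}$ is bounded and $h_t\to0$. Applying (2) with $v_t$ in place of $z$ gives $\|v_{t+1}-v_t\|\le\tau h_t\to0$, and uniform continuity yields $y_t\to0$. ∎

**Theorem 3.3:** Let Assumption 1 hold. Then Algorithm 1 either stops at a solution of (1), or generates an infinite sequence $\{v_t\}$ that converges to a solution of (1). In the second case $\lim_{t\to\infty}\|\varphi_t\|=0$.

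*Proof:* The algorithm can stop only at a solution, so assume that it does not stop. We claim that $\liminf_{t\to\infty}\|\varphi_t\|=0$. Suppose not. Since no $\varphi_t$ vanishes and $\{v_t\}$ is bounded, there are constants $r,M$ with $0<r\le\|\varphi_t\|\le M$ for all $t$.

Because $y_t\to0$, inequality (7) gives an index $T$ such that

$$\|d_t\|\le M+\tfrac12\|d_{t-1}\|,\qquad t>T. \tag{9}$$

Thus $\|d_t\|\le\max\{2M,\|d_T\|\}$ for $t\ge T$. Consequently all the points $v_t+\alpha d_t$ with $t\ge0$ and $0\le\alpha\le\zeta$ lie in one closed ball $B$. Choose $N\ge1$ with $\|\varphi\|\le N$ on $B$. Since $\xi_t(x)$ lies between $1$ and $\|\varphi(x)\|$, we have $\|\varphi(x)\|/N\le\xi_t(x)\le N$ on $B$.

The accepted step satisfies (4), so by (6),

$$h_t=\frac{-\alpha_t\varphi(x_t)^Td_t}{\|\varphi(x_t)\|}\ge\frac{\varsigma r^2}{N}\,\alpha_t^2 .$$

Hence $\alpha_t\to0$. For large $t$ we therefore have $\alpha_t<\zeta$, so the step $\alpha_t':=\alpha_t/\varrho$ was tried and rejected. The failure of (4) at $\alpha_t'$, together with (6), gives

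$$r^2\le-\varphi_t^Td_t<\big(\varphi(v_t+\alpha_t'd_t)-\varphi_t\big)^Td_t+\varsigma N\alpha_t'\|d_t\|^2. \tag{10}$$

The right side tends to $0$, because $\{d_t\}$ is bounded, $\alpha_t'\to0$ and $\varphi$ is uniformly continuous on $B$. This contradiction proves the claim.

By the claim, the bounded sequence $\{v_t\}\subset\Omega$ has a cluster point $z$ that solves (1). The sequence $\{\|v_t-z\|\}$ is nonincreasing by Lemma 3.2, and a subsequence of it tends to $0$. Therefore $v_t\to z$ and $\varphi_t\to\varphi(z)=0$. ∎

**Remark 3.4:** Theorem 3.3 contains both conclusions of [1, Theorem 3.5], for all parameters allowed there. It also covers cases that are tested in [1, Section IV] but fall outside that theorem. Those experiments use $\zeta=1$ and weights $\mu_t\to0$. They also include $\varphi_i(v)=e^{v_i}-1$ with $\Omega=\mathbb R^n_+$, which satisfies Assumption 1 but is not Lipschitz continuous on $\mathbb R^n$.

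## IV. COMPARISON WITH EARLIER PROOFS

Table 1 lists the parts of the original proof that have been removed or shortened.

**TABLE 1.** Steps of the proof in [1] and their counterparts here.

| Step in [1] | Present proof |
|---|---|
| Explicit lower bound on $\alpha_t$ from the Lipschitz constant (Lemma 3.2) | Replaced by taking the limit in (10) |
| Bound on $x_t$ and $\varphi(x_t)$ before $d_t$ is bounded (Lemma 3.3) | Not needed |
| Summability of $\lVert v_t-x_t\rVert^4$, giving $\alpha_t\lVert d_t\rVert\to0$ before $d_t$ is bounded (Lemma 3.3, Remark 3.4) | Not needed |
| Lipschitz estimate of $y_t$ by $\alpha_t\lVert d_t\rVert$ | Replaced by $\lVert v_{t+1}-v_t\rVert\le\tau h_t$ |
| Separate estimates for the PRP and HS terms | One bound on $c_t$ |

Omitting the second item also avoids a gap. To bound the trial points, the proof of [1, Lemma 3.3] uses

$$(\varphi(x_t)-\varphi_t)^T(v_t-x_t)\le0.$$

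This holds for monotone mappings, but it does not follow from A3. For example, take $\Omega=\mathbb R$ and $\varphi(v)=v/(1+v^2)$, which is Lipschitz continuous and satisfies A1 and A3. For $v_0=2$ and $\zeta<1$ we have $1<x_0<2$. Since $\varphi$ is strictly decreasing on $[1,\infty)$, the displayed expression is positive at $t=0$. The original route thus needs an additional argument at this point. In the present proof the trial points are bounded simply because $v_t$ and $d_t$ are.

The part of our proof after (9) is the classical accepted-step and rejected-step argument, as in [2], [10] and [11]. Uniform continuity replaces the extraction of convergent subsequences of iterates and directions. The bound on the directions, which [10] builds into the algorithm as a requirement, is obtained here from the last sentence of the proof of Lemma 3.2 and inequality (7).

## CONCLUSION

We have proved that DF-PRPMHS, with bounded mixing parameters, converges to a solution of (1) whenever a solution exists and $\varphi$ is continuous and satisfies A3. The proof consists of one estimate for the direction, one for the projection, and the line search test at the accepted and the last rejected step. It recovers the theorem of Ibrahim, Kumam and Kumam in full, without a Lipschitz constant or a positive lower bound on the line search weights.
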